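# A short convergence proof for majorization–minimization generalized Krylov subspace methods for ℓp–ℓq optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the convergence theorem of Huang, Lanza, Morigi, Reichel and Sgallari for their adaptive and fixed MM-GKS methods. For $0<p,q\le 2$, a positive smoothing parameter, and data and regularization matrices whose null spaces meet trivially, the whole sequence of iterates converges to a stationary point of the smoothed $\ell_p$–$\ell_q$ functional. Concavity and linear algebra show that the steps and gradients tend to zero. One monotone quantity, built from the Łojasiewicz gradient inequality, then yields a single limit. That inequality is also proved, from textbook commutative algebra.

## 1 Introduction

We study iterative methods for minimizing the smoothed $\ell_p$–$\ell_q$ functional

$$
\mathcal J_\varepsilon(x):=\frac1p\sum_{i=1}^r\big((Ax-b)_i^2+\varepsilon^2\big)^{p/2}+\frac\mu q\sum_{j=1}^s\big((Lx)_j^2+\varepsilon^2\big)^{q/2}, \tag{1}
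$$

where $A\in\mathbb R^{r\times n}$, $L\in\mathbb R^{s\times n}$, $b\in\mathbb R^r$, $0<p,q\le2$, and $\mu,\varepsilon>0$. In image restoration, $A$ models blur, $b$ is the observed image, and $L$ is a difference operator. The functional need not be convex when $\min\{p,q\}<1$. Throughout, we assume that

$$
\operatorname{Ker}(A)\cap\operatorname{Ker}(L)=\{0\}. \tag{2}
$$

Huang, Lanza, Morigi, Reichel and Sgallari [7] proposed two majorization–minimization (MM) methods for (1). Both minimize quadratic majorants over growing generalized Krylov subspaces (GKS). The main result [7, Theorem 5] states that, under (2), the iterates $x^{(k)}$ of either method converge to a stationary point, and hence

a. $\displaystyle\lim_{k\to\infty}\|x^{(k+1)}-x^{(k)}\|=0$,

b. $\displaystyle\lim_{k\to\infty}\nabla\mathcal J_\varepsilon(x^{(k)})=0$.

Here $\|\cdot\|$ is the Euclidean norm. The argument in [7] establishes a and b. These statements alone do not exclude a continuum of cluster points, so convergence of the sequence requires a further step. We prove the theorem in full, with the following simplifications.

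(i) The gradient is estimated at the old iterate, where the normal equations give it exactly. Statements a and b then need none of the auxiliary results used in [7]: the properties of the majorization error, the Lipschitz bound for its gradient, the strong convexity lemma, and the monotonicity theorem from [9].

(ii) Convergence to one point is read off from a single eventually monotone scalar sequence. This replaces the usual estimate of the length of the path of iterates.

(iii) The gradient inequality behind (ii) is reduced to the fact that a logarithmic derivative has a pole at a zero. No subanalytic geometry or resolution of singularities is used.

Sections 2 and 3 treat the majorization and minimization steps, and Sect. 4 proves the theorem. Section 5 proves the gradient inequality; a reader who accepts this classical result may skip it. Section 6 concludes.

### 1.1 Related work

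The convex adaptive case is analyzed in [9]. Pasha, de Sturler and Kilmer [13] recently proved convergence of a modified method with search spaces of bounded dimension, concentrating on $p=2$, $q=1$. The concavity argument of Sect. 2, and the reading of an MM step as a preconditioned gradient step, are standard for half-quadratic methods; see [2].

The simplest earlier route to a single limit that we know is to verify the hypotheses of the theorem of Absil, Mahony and Andrews [1]; see also [3] and [15, Theorem 2.3]. Closest to our setting is the analysis of an MM subspace method by Chouzenoux, Jezierska, Pesquet and Talbot [5, Theorem 3]. These proofs quote or assume the gradient inequality and use it to bound the length of the path. Our strategy and the one-step estimate (8) come from this line of work. The monotone sequence in (ii) is a condensed form of its argument for trapping the iterates near a cluster point.

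The gradient inequality is due to Łojasiewicz [11]. It has proofs by subanalytic geometry [4], by resolution of singularities [6], and by the theory of integral closure of ideals [10, Complément 1]. Section 5 is closest to the last of these. It borrows the device of differentiating in a complete discrete valuation ring, which is used in [8, Sect. 7.1] to prove integral dependence on the Jacobian ideal. We apply this device to a ring chosen so that an exponent smaller than one comes out directly.

## 2 The majorization step

The two sums in (1) can be treated together. Let

$$
B:=\begin{bmatrix}A\\ L\end{bmatrix},\qquad d:=\begin{bmatrix}b\\ 0\end{bmatrix},\qquad u_i(x):=(Bx-d)_i^2+\varepsilon^2 .
$$

Put $(c_i,z_i):=(1,p)$ for $i\le r$ and $(c_i,z_i):=(\mu,q)$ for $i>r$. Then

$$
\mathcal J_\varepsilon(x)=\sum_{i=1}^{r+s}\frac{c_i}{z_i}\,u_i(x)^{z_i/2}, \tag{3}
$$

and (2) says that $B$ is injective.

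**Definition 1** The quadratic model of $\mathcal J_\varepsilon$ at $v\in\mathbb R^n$ is

$$
\mathcal Q(v+h,v):=\mathcal J_\varepsilon(v)+\nabla\mathcal J_\varepsilon(v)^Th+\tfrac12h^TT(v)h,\qquad T(v):=B^T\operatorname{diag}(w_i(v))\,B,
$$

where $w_i(v):=c_i\,u_i(v)^{z_i/2-1}$ in the *adaptive* case and $w_i(v):=c_i\,\varepsilon^{z_i-2}$ in the *fixed* case.

These are the quadratics in [7, Eqs. (27) and (31)], since they have the same value, gradient and Hessian at $v$. The matrix $T(v)$ is positive definite because $B$ is injective and the weights are positive.

We will use twice that a concave power lies below its tangents:

$$
\sigma^\theta\le\tau^\theta+\theta\,\tau^{\theta-1}(\sigma-\tau),\qquad \sigma\ge0,\quad\tau>0,\quad 0<\theta\le1. \tag{4}
$$

**Proposition 1** *In both cases, $\mathcal J_\varepsilon(x)\le\mathcal Q(x,v)$ for all $x,v\in\mathbb R^n$.*

*Proof* Apply (4) to each term of (3), with $\sigma=u_i(v+h)$, $\tau=u_i(v)$ and $\theta=z_i/2$. This gives

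$$
\mathcal J_\varepsilon(v+h)\le\mathcal J_\varepsilon(v)+\sum_i c_i\,u_i(v)^{z_i/2-1}\Big((Bv-d)_i(Bh)_i+\tfrac12(Bh)_i^2\Big).
$$

The right-hand side is the adaptive model. The fixed weights are at least as large as the adaptive ones, since $u_i\ge\varepsilon^2$ and $z_i\le2$. ∎

*Remark* We use one value $\varepsilon>0$ in both sums, as in [7, Eq. (7)]. Equation (6) of [7] instead sets $\varepsilon=0$ for exponents $z>1$. For $z=2$ this only changes the functional by a constant. For $1<z<2$, the function $|t|^z$ has no quadratic tangent majorant at $0$, so neither method would be defined for every initial guess. The theorem must therefore be read with $\varepsilon>0$.

## 3 The minimization step

Given $x^{(0)}\in\mathbb R^n$ and a subspace $\mathcal V_0\subseteq\mathbb R^n$, the MM-GKS iteration is

$$
\begin{aligned}
x^{(k+1)}&:=\arg\min_{x\in\mathcal V_k}\mathcal Q(x,x^{(k)}),\\
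r^{(k+1)}&:=\nabla_x\mathcal Q(x^{(k+1)},x^{(k)}),\\
\mathcal V_{k+1}&\supseteq\mathcal V_k+\operatorname{span}\{r^{(k+1)}\}.
\end{aligned} \tag{5}
$$

Up to a positive factor, $r^{(k+1)}$ is the residual of the normal equations, which [7, Algorithm 1] normalizes and appends to the basis. The inclusion in (5) allows the subspace to be either kept or enlarged when the residual vanishes.

Write $h_k:=x^{(k+1)}-x^{(k)}$ and $T_k:=T(x^{(k)})$.

**Proposition 2** *There is an index $k_0$ such that $\nabla\mathcal J_\varepsilon(x^{(k)})=-T_kh_k$ for all $k\ge k_0$.*

*Proof* The residual $r^{(k+1)}=\nabla\mathcal J_\varepsilon(x^{(k)})+T_kh_k$ is orthogonal to $\mathcal V_k$ by the minimality of $x^{(k+1)}$. Each nonzero residual therefore raises the dimension of the subspace, which can happen at most $n$ times. ∎

## 4 Convergence analysis

**Proposition 3** *The iterates are bounded, and there are constants $\alpha,\beta>0$ such that, for all $k\ge k_0$,*

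$$
\mathcal J_\varepsilon(x^{(k)})-\mathcal J_\varepsilon(x^{(k+1)})\ge\alpha\|h_k\|^2,\qquad\|\nabla\mathcal J_\varepsilon(x^{(k)})\|\le\beta\|h_k\|. \tag{6}
$$

*Proof* For $k\ge k_0$, Propositions 1 and 2 give

$$
\mathcal J_\varepsilon(x^{(k+1)})\le\mathcal Q(x^{(k+1)},x^{(k)})=\mathcal J_\varepsilon(x^{(k)})-\tfrac12h_k^TT_kh_k .
$$

Hence the values $\mathcal J_\varepsilon(x^{(k)})$ are bounded, and by (3) so are the numbers $u_i(x^{(k)})\ge\varepsilon^2$. It follows that $Bx^{(k)}$, and therefore $x^{(k)}$, is bounded. It also follows that all weights $w_i(x^{(k)})$ lie in one interval $[w_-,w_+]$ with $w_->0$. Thus (6) holds with $\alpha:=\frac12w_-\lambda_{\min}(B^TB)$ and $\beta:=w_+\lambda_{\max}(B^TB)$. ∎

The next result is proved in Sect. 5.

**Lemma 4** (Łojasiewicz) *Let $f$ be real analytic near $x^*\in\mathbb R^n$, with $f(x^*)=0$. Then there are $\kappa,\rho>0$ and $0<\theta<1$ such that*

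$$
\kappa\,|f(x)|^{1-\theta}\le\|\nabla f(x)\|\qquad\text{whenever }\|x-x^*\|<\rho .
$$

**Theorem 5** *Let $0<p,q\le2$ and $\mu,\varepsilon>0$, and assume (2). For every $x^{(0)}$ and $\mathcal V_0$, and for both the adaptive and the fixed majorant, the iterates (5) converge to a stationary point of $\mathcal J_\varepsilon$. Statements a and b hold.*

*Proof* The values $\mathcal J_\varepsilon(x^{(k)})$ are positive and eventually nonincreasing, so their differences tend to zero. The two inequalities (6) now give a and b.

Let $x^*$ be a cluster point of the bounded sequence of iterates. It is stationary by b. The numbers $f_k:=\mathcal J_\varepsilon(x^{(k)})-\mathcal J_\varepsilon(x^*)$, $k\ge k_0$, are nonincreasing with limit zero. Since $\varepsilon>0$, the function $\mathcal J_\varepsilon-\mathcal J_\varepsilon(x^*)$ is analytic. Take $\kappa,\rho,\theta$ from Lemma 4 and define

$$
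E_k:=\|x^{(k)}-x^*\|+Cf_k^\theta,\qquad C:=\frac{\beta}{\alpha\kappa\theta}.
$$

We claim that, for $k\ge k_0$,

$$
E_k<\rho\quad\Longrightarrow\quad E_{k+1}\le E_k. \tag{7}
$$

This is clear if $h_k=0$. Otherwise $f_k>0$ by (6). Since $\|x^{(k)}-x^*\|\le E_k<\rho$, Lemma 4 and (6) give $\kappa f_k^{1-\theta}\le\beta\|h_k\|$. By (4) and (6),

$$
C\big(f_k^\theta-f_{k+1}^\theta\big)\ \ge\ C\theta\,\frac{f_k-f_{k+1}}{f_k^{1-\theta}}\ \ge\ C\theta\,\frac{\alpha\|h_k\|^2}{\beta\|h_k\|/\kappa}\ =\ \|h_k\|. \tag{8}
$$

The distance to $x^*$ grows by at most $\|h_k\|$ in this step, so (7) follows.

A subsequence of $E_k$ tends to zero. By (7), the sequence $E_k$ is therefore eventually nonincreasing, and its limit is zero. Hence $x^{(k)}\to x^*$. ∎

**Corollary 6** *If, in addition, $p,q\ge1$, then the iterates converge to the unique global minimizer of $\mathcal J_\varepsilon$.*

*Proof* The second derivative of $(t^2+\varepsilon^2)^{z/2}$ is $z(t^2+\varepsilon^2)^{z/2-2}\big((z-1)t^2+\varepsilon^2\big)$, which is positive for $z\ge1$. Since $B$ is injective, $\mathcal J_\varepsilon$ is strictly convex. A stationary point is then its unique global minimizer. ∎

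In this convex case Lemma 4 is not needed, because b leaves only one possible cluster point.

## 5 The gradient inequality

Let $R_j$ be the ring of convergent real power series in $x_1,\dots,x_j$, with $R_0=\mathbb R$. Call $g\in R_j$ *regular in $x_j$* if $g(0,\dots,0,x_j)\not\equiv0$. Any nonzero $g\in R_j$ becomes regular after a linear change of $x_1,\dots,x_j$. We use three textbook facts.

- **(F1)** (Weierstrass division [14]) If $g\in R_j$ is regular in $x_j$, then $R_j=gR_j+R_{j-1}[x_j]$. As a consequence, the domains $R_j$ are Noetherian.
- **(F2)** ([8, Sect. 6.3]) If $P$ is a nonzero prime ideal of a Noetherian domain $S$, there is a discrete valuation ring $D\supseteq S$ whose maximal ideal meets $S$ in $P$.
- **(F3)** (Cohen [12, §28]) If a discrete valuation ring contains a field $F$ of characteristic zero, its completion is a formal power series ring $K[[t]]$ over a field $K\supseteq F$.

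*Proof of Lemma 4* We may assume that $x^*=0$ and that $f\in R_n$ is nonzero. Inside the fraction field of $R_n$, form the ring

$$
S:=R_n\Big[\frac{\partial_1f}{f},\dots,\frac{\partial_nf}{f}\Big].
$$

It is Noetherian by Hilbert's basis theorem.

*It suffices to show that $1/f\in S$.* In that case $1/f$ is a polynomial over $R_n$ in the quotients $\partial_if/f$, of degree at most $N$ for some $N\ge2$. Multiply this identity by $f^N$. The coefficients are bounded near $0$, so there

$$
|f|^{N-1}\le M\big(|f|^N+\|\nabla f\|^N\big)
$$

for a constant $M>0$. On a ball about $0$ where $M|f|\le\frac12$, this gives $|f|^{N-1}\le2M\|\nabla f\|^N$. That is the lemma with $\theta=1/N$.

*Passage to one variable.* Suppose that $1/f\notin S$. Then $f$ lies in a prime ideal $P$ of $S$. Start with $j=n$. As long as $P\cap R_j$ contains a nonzero element $g_j$, make $g_j$ regular in $x_j$ by a linear change of $x_1,\dots,x_j$, and lower $j$ by one. These changes affect neither $S$ nor the regularity of the elements already chosen. The process stops at an index $m\ge0$ with $P\cap R_m=\{0\}$.

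The nonzero elements of $R_m$ are units in the ring $D$ of (F2). Hence $D$ contains the fraction field of $R_m$, and (F3) yields inclusions

$$
S\subseteq K[[t]],\qquad R_m\subseteq K,\qquad P\subseteq tK[[t]].
$$

*The chain rule.* Let a prime denote $d/dt$, and define

$$
\delta(g):=g'-\sum_{i=1}^n(\partial_ig)\,x_i'\in K[[t]],\qquad g\in R_n .
$$

The map $\delta$ is additive and satisfies the product rule. It vanishes on $R_m$ and on each $x_i$. Suppose that it vanishes on $R_{j-1}$, and hence on $R_{j-1}[x_j]$, for some $j>m$. Given $g\in R_j$ and $\ell\ge1$, divide $g$ by $g_j^{\ell+1}$ using (F1). With $a\in R_j$ the quotient,

$$
\delta(g)=\delta\big(g_j^{\ell+1}a\big)\in g_j^{\ell}K[[t]]\subseteq t^\ell K[[t]].
$$

Since $\ell$ is arbitrary, $\delta(g)=0$. By induction on $j$, the map $\delta$ vanishes on $R_n$.

*The contradiction.* From $\delta(f)=0$ we obtain

$$
\frac{f'}{f}=\sum_{i=1}^n\frac{\partial_if}{f}\,x_i'\in K[[t]].
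$$

But $f$ is a nonzero element of $tK[[t]]$ and $K$ has characteristic zero, so $f'/f$ has a pole at $t=0$. Hence $1/f\in S$. ∎

## 6 Conclusions

After finitely many iterations, both MM-GKS methods take preconditioned gradient steps. With $\varepsilon>0$ and condition (2), one use of the tangent inequality (4) gives statements a and b. A second use, together with the gradient inequality, gives convergence of the whole sequence. The gradient inequality is needed only for this last assertion in the nonconvex case, where we know of no way to avoid it. As in [7], the analysis is asymptotic and assumes nested search spaces, so it does not cover restarted methods.

## References

1. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005)
2. Allain, M., Idier, J., Goussard, Y.: On global and local convergence of half-quadratic algorithms. IEEE Trans. Image Process. **15**, 1130–1142 (2006)
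3. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. Math. Program. **137**, 91–129 (2013)
4. Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publ. Math. IHÉS **67**, 5–42 (1988)
5. Chouzenoux, E., Jezierska, A., Pesquet, J.-C., Talbot, H.: A majorize-minimize subspace approach for $\ell_2$–$\ell_0$ image regularization. SIAM J. Imaging Sci. **6**, 563–591 (2013)
6. Feehan, P.M.N.: Resolution of singularities and geometric proofs of the Łojasiewicz inequalities. Geom. Topol. **23**, 3273–3313 (2019)
7. Huang, G., Lanza, A., Morigi, S., Reichel, L., Sgallari, F.: Majorization–minimization generalized Krylov subspace methods for $\ell_p$–$\ell_q$ optimization applied to image restoration. BIT Numer. Math. **57**, 351–378 (2017)
8. Huneke, C., Swanson, I.: Integral Closure of Ideals, Rings, and Modules. London Math. Soc. Lecture Note Ser. 336. Cambridge University Press, Cambridge (2006)
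9. Lanza, A., Morigi, S., Reichel, L., Sgallari, F.: A generalized Krylov subspace method for $\ell_p$–$\ell_q$ minimization. SIAM J. Sci. Comput. **37**, S30–S50 (2015)
10. Lejeune-Jalabert, M., Teissier, B.: Clôture intégrale des idéaux et équisingularité. Ann. Fac. Sci. Toulouse Math. (6) **17**, 781–859 (2008)
11. Łojasiewicz, S.: Ensembles semi-analytiques. Lecture notes, IHÉS, Bures-sur-Yvette (1965)
12. Matsumura, H.: Commutative Ring Theory. Cambridge University Press, Cambridge (1986)
13. Pasha, M., de Sturler, E., Kilmer, M.E.: A provably convergent MM-GKS variant for large-scale inverse problems. arXiv:2609.17229 (2026)
14. Ruiz, J.M.: The Basic Theory of Power Series. Vieweg, Braunschweig (1993)
15. Schneider, R., Uschmajew, A.: Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality. SIAM J. Optim. **25**, 622–646 (2015)
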